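# Nearest Neighbors after Virtual Metric Learning: the $n^{-d/n}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressive Virtual Metric Learning (RVML) regresses examples onto virtual points, then classifies by the nearest neighbor among the same examples. We ask how accurate this classifier must be when the regression succeeds, that is, when its empirical and true risks both vanish. For $n$ examples in dimension $d$, we show that the worst-case accuracy over all learners is asymptotically $n^{-d/n}$. RVML itself comes within a factor $e$ of this worst case. The critical dimension is therefore $n/\ln n$. Above it, RVML can turn an almost perfect Euclidean classifier into one that is almost always wrong. The exact exponent comes from a geometric result: when $d=N^{1-o(1)}$, the linear images of $N$ points of $\mathbb R^d$ in any fixed dimension have at most $N^{(1+o(1))d}$ nearest neighbor graphs. Lastly, we show that a vanishing random perturbation of the metric removes the failure in every dimension.

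## 1 Introduction

A Mahalanobis distance $\|L^T(x-x')\|$ is usually learned for use in a nearest neighbor classifier. In RVML, Perrot and Habrard [1] attach to each example a virtual point, such as the unit vector of its class, and obtain $L$ by ridge regression. They prove that the regression risk generalizes and that it controls a pairwise hinge risk, with bounds free of the input dimension. Their experiments measure a third quantity, the accuracy of the 1-nearest neighbor (1NN) rule.

In this paper we ask what the first quantity says about the third. *If almost all examples, seen or unseen, are mapped almost exactly onto their virtual points, must the nearest neighbor be right?*

The difficulty is that the training set both chooses the metric and supplies the neighbors. Each input coordinate lets the metric place a group of examples at one of about $n$ positions, all very near the same virtual point. The metric can use this freedom to create small holes, which receive many test examples and no well fitted training example. A few examples of another class lying in the holes then decide all these predictions.

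We determine the size of this effect. If $d\ln n/n\to\alpha$, the worst possible limiting accuracy is exactly $e^{-\alpha}$. No malicious learner is needed: the closed form solution of RVML can have accuracy at most $e^{1-\alpha}$.

Section 2 reviews earlier work. Section 3 states the results, Section 4 compares RVML with baselines on the hard distributions, and Section 5 concludes. The supplementary material contains the proofs.

## 2 Related work

The survey [2, Section 4.5] separates the generalization of a metric from that of the classifier using it, and describes the second question as largely open. The bounds of [1, 3] concern the first. Verma and Branson [4] also treat classifiers, taken from a fixed class of Lipschitz functions with a margin. This does not cover the 1NN rule on the full training set.

For a fixed Euclidean metric, the limiting 1NN error is at most twice the Bayes error [5], and fixed feature maps are studied in [8]. Consistency with certain data-dependent metrics is known for a fixed distribution and a growing number of neighbors [6, Chapter 26], [7]. Here the learner is arbitrary, the dimension grows, and we obtain matching bounds.

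Training examples are known to be embedded differently from test examples in data piling [9] and target leakage [10]. Ridge regression is also known to create hubs [11]. The failure studied here occurs with $d=o(n)$, while training and test examples concentrate on the same virtual points.

Nearest neighbor rules are usually counted through sign patterns of polynomials [12, 13]; see [14] for recent results on prototypes. This method charges every entry of $L$. We combine it with subset selection [15] and the bounded overlap of neighborhood balls [16], so that the leading term charges every row only once.

Our constructions borrow from approximate membership filters [17, 18]. The new point is that a metric, and even a ridge regression, can implement such a filter for its own training set. Our remedy uses output perturbation [19] and a standard information inequality, as in [20].

## 3 Contributions

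We first fix the setting, then give the analysis, and finally describe the remedy.

### 3.1 Nearest Neighbors after Regression

Fix a finite set $\mathcal V\subset\mathbb R^q$ of at least two virtual points, each owned by one class. A map $f_v$ sends every example $(x,y)$, $x\in\mathbb R^d$, to a virtual point $v$ owned by $y$. In the *class-based* case, there are $q\ge2$ classes and $v$ is the unit vector $e_y$.

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d. from $\mathcal D$. For $L\in\mathbb R^{d\times q}$, set
$$\hat R(L)=\frac1n\sum_{i=1}^n\|L^Tx_i-v_i\|^2,\qquad R(L)=\mathbb E_{\mathcal D}\|L^Tx-v\|^2 .$$
RVML returns the solution of
$$\min_L\ \hat R(L)+\lambda\|L\|_F^2,\qquad\lambda>0.\tag{1}$$
We write $\mathrm{err}(L,S)$ for the true error of the 1NN rule with reference set $S$ and distance $\|L^T(x-x')\|$. Ties are broken uniformly at random.

A *problem sequence* specifies, for each $n$, a dimension $d_n$, a distribution, a map $f_v$ and a possibly randomized learner $S\mapsto L_n$. It has *vanishing risk* if $\mathbb E[\hat R(L_n)+R(L_n)]\to0$. Its *load*, when the limit exists, is
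$$\alpha=\lim_{n\to\infty}\frac{d_n\ln n}{n}\in[0,\infty].$$

### 3.2 Theoretical Analysis

#### 3.2.1 Counting Nearest Neighbor Graphs

Given $x_1,\dots,x_N\in\mathbb R^d$, call $L$ *generic* if the distances between the points $L^Tx_i$ are positive and all different. Its $k$-nearest neighbor graph has an arc from each index to its $k$ nearest other indices.

**Theorem 1.** *For all $q,k$ there is a constant $C$ with the following property. Let $N>\max(k,2)$, $1\le d\le N$ and $t=\lceil N\ln N/d\rceil$. For any $N$ points of $\mathbb R^d$, the generic matrices $L\in\mathbb R^{d\times q}$ produce at most $N^d\,t^{Cd}$ different $k$-nearest neighbor graphs.*

*Proof.* See Section 1 of the supplement. □

When $d=N^{1-o(1)}$, the bound is $N^{(1+o(1))d}$ for every fixed $q$. Counting the signs of all distance comparisons gives $N^{(2q+o(1))d}$.

The new exponent is optimal already for $k=1$. For $2\le d\le N/2$, put $N-d+1$ points generically on the first axis and the others at the remaining basis vectors. Each of the latter can be mapped next to any of the former, which gives at least $(N/2)^{d-1}$ graphs.

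#### 3.2.2 The Worst-Case Accuracy

**Theorem 2.** *Every problem sequence with vanishing risk and load $\alpha$ satisfies*
$$\limsup_{n\to\infty}\mathbb E\,\mathrm{err}(L_n,S)\le1-e^{-\alpha}.$$
*For any dimensions $d_n$ of load $\alpha$ and any $q\ge2$, some class-based problem sequence with vanishing risk has $\mathbb E\,\mathrm{err}(L_n,S)\to1-e^{-\alpha}$.*

*Proof.* See Section 2 of the supplement. □

The upper bound requires no smoothness, boundedness or stability. The learner attaining it is designed for that purpose, so we next consider RVML itself.

#### 3.2.3 The Case of RVML

Let $H(\theta)$ be the entropy, in nats, of the Poisson law with mean $\theta$.

**Theorem 3.** *Let $q\ge2$, let $d_n$ have load $\alpha>0$, and let $0<\lambda_n\to0$. For every $\theta>0$ with $H(\theta)<\alpha\theta$, there are distributions on $\mathbb R^{d_n}\times\{1,\dots,q\}$ such that:*

1. *the classes are equally likely, the label is a function of $x$, and $\|x\|\le2$;*
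2. *the Euclidean 1NN rule has expected error tending to $0$;*
3. *class-based RVML has vanishing risk, but $\liminf\mathbb E\,\mathrm{err}(L_n,S)\ge e^{-\theta}$.*

*Such a $\theta$ always exists. If $1<\alpha<\infty$, it can be chosen with $e^{-\theta}\ge1-e^{1-\alpha}$. If $\alpha=\infty$, the distributions can be chosen so that the expected error tends to $1$.*

*Proof.* See Section 3 of the supplement. □

Vanishing risk therefore guarantees vanishing 1NN error for RVML exactly when $\alpha=0$. In general, the worst limiting accuracy of RVML lies between $e^{-\alpha}$ and $e^{1-\alpha}$. The proof also shows that a vote among $n^{o(1)}$ neighbors fails in the same way.

The two constants have a familiar form. For a small false positive rate $\varepsilon$, an optimal static filter uses about $n\ln(1/\varepsilon)$ nats, and a fingerprint filter uses about $n\ln(e/\varepsilon)$ [17, 18]. Setting these sizes equal to $d\ln n$ gives $\varepsilon=e^{-\alpha}$ and $\varepsilon=e^{1-\alpha}$.

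### 3.3 A Dimension-Free Remedy

**Theorem 4.** *Suppose that $\|x\|\le C_x$ for a constant $C_x$ and that the solutions $L_n$ of (1) have vanishing risk. Let $W_n$ be a $d_n\times q$ matrix of independent standard Gaussian entries, independent of $S$. If $\tau_n\to0$ and $n\lambda_n\tau_n\to\infty$, then, for any dimensions $d_n$,*
$$\mathbb E\,\mathrm{err}(L_n+\tau_nW_n,S)\to0 .$$

*Proof.* See Section 4 of the supplement. □

The perturbed matrix still defines a Mahalanobis distance. Unlike sample splitting, this remedy uses every example both for learning and as a neighbor.

## 4 Comparison with baselines

Take $d_n=\lfloor n/\sqrt{\ln n}\rfloor$, $\lambda_n=1/\ln n$ and the distributions of Theorem 3 for $\alpha=\infty$. Then $d_n/n\to0$, and the bounds of [1] on both the regression risk and the pairwise risk tend to zero. Table 1 lists proved limits, not measurements.

Table 1: Limiting expected errors on the same distributions.

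| Classifier | Error | Reason |
|---|---|---|
| Euclidean 1NN | 0 | Theorem 3 |
| RVML, nearest virtual point | 0 | The error is at most $2R(L)$ |
| RVML, 1NN in a fresh sample | 0 | Remark after Lemma 5 |
| RVML perturbed with $\tau_n=n^{-1/2}$, 1NN in $S$ | 0 | Theorem 4 |
| RVML, 1NN in $S$ | **1** | Theorem 3 |

These distributions depend on $n$ and have features of very different scales. They concern Problem (1) as analyzed in [1], without the standardization used in its experiments. They show what regression guarantees can imply, and make no prediction about typical benchmarks.

## 5 Conclusion

A successful regression onto virtual points guarantees a nearest neighbor accuracy of $n^{-d/n}$ asymptotically, and nothing more. RVML attains this worst case up to a factor $e$, and a small perturbation protects it in every dimension.

We have not determined whether the factor $e$ can be removed for RVML. The same factor separates static filters from filters supporting deletions [18], and ridge regression supports deletions, but this is only an analogy. Our analysis also keeps $\mathcal V$ fixed, so it does not cover the optimal transport virtual points of [1].

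---

# Supplementary Material

We first recall five standard facts. Balls are closed. A family of balls has *overlap* at most $h$ if no point lies in more than $h$ of them.

**(W) Sign patterns** [12, 13]. Any $M$ real polynomials of degree at most $D\ge1$ in $p$ variables take at most $(8eD\max(M,p)/p)^p$ sign vectors in $\{-,0,+\}^M$.

**(B) Besicovitch covering** [21, Theorem 2.7]. There is $\kappa=\kappa(q)$ such that every finite family of balls of positive radius in $\mathbb R^q$ has a subfamily of overlap at most $\kappa$ covering all the centers.

**(P) Packing.** In a family of overlap at most $h$, at most $4^qh$ balls of radius at least $r$ meet a given ball of radius $2r$. Indeed, each contains a ball of radius $r$ inside the concentric ball of radius $4r$, and we compare volumes. The case $r=0$ is immediate.

**(S) Stone's lemma** [6, Chapter 5]. There is $\gamma=\gamma(q)$ such that, for any $z,z_1,\dots,z_N\in\mathbb R^q$, at most $\gamma k$ indices $i$ satisfy
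$$z_i\ne z\quad\text{and}\quad\#\{j\ne i:\|z_j-z_i\|<\|z-z_i\|\}<k.$$
Repetitions are allowed. To see this, cover the space by $\gamma$ cones with apex $z$ and angular diameter below $\pi/3$. In each cone, only the first $k$ points in order of positive distance from $z$ can qualify.

**(A) Subset selection** [15, Theorem 3.1, applied after whitening]. If $a_1,\dots,a_N$ span $\mathbb R^d$ and $d\le m\le N$, there is a set $J$ of $m$ indices such that $A=\sum_{j\in J}a_ja_j^T$ is invertible and
$$\sum_{i=1}^Na_i^TA^{-1}a_i\le d\,\frac{N-d+1}{m-d+1}.$$

## 1 Proof of Theorem 1

We cover the projected points by cells of $t$ points each. The cells of slightly more than $d$ points provide targets for a weighted regression, which locates almost all the other points. Naming these cells costs about $N^d$ choices, whatever $q$ is. Everything else costs $t^{O(d)}$.

In this section, implicit constants depend only on $q$ and $k$. We may assume that the $x_i$ span $\mathbb R^d$, since enlarging the column space of the data matrix only adds possible images.

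If $t\ge\sqrt N$, apply (W) to the at most $N^3$ distance comparisons. This gives $N^{O(d)}=t^{O(d)}$ graphs. We therefore assume $t<\sqrt N$, so that $d>\ln N$. Put
$$u=\lceil d/\ln N\rceil,\qquad m=\min(N,d+u).$$
We will repeatedly use
$$t\ge\max(2,\ln N,N/d),\qquad N/t\le u,\qquad N^{O(u)}=t^{O(d)}.$$

Fix a generic $L$ and write $z_i=L^Tx_i$. Around each $z_i$, take the smallest ball containing $t$ of the points. By (B), select a subfamily of overlap at most $\kappa$ covering all the points. We call its members *cells*. There are at most $\kappa N/t=O(u)$ cells, and we name each by the index of its center.

Assign $i$ to the first cell containing $z_i$, and let $c_i$ and $r_i>0$ be the center and radius of that cell. The *cell structure* of $L$ consists of the set of names and this assignment. It contains no real numbers.

**Lemma 1.** *There are a set $J$ of $m$ indices, with $A=\sum_{j\in J}x_jx_j^T/r_j^2$ invertible, and vectors $g_j\in t^{-2}\mathbb Z^q\cap[-1,1]^q$ with the following property. If*
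$$\tilde L=A^{-1}\sum_{j\in J}\frac{x_j(c_j+r_jg_j)^T}{r_j^2},\qquad\sigma_i=\frac1t\sqrt{x_i^TA^{-1}x_i},\tag{2}$$
*then all but $O(u)$ indices satisfy*
$$\|\tilde L^Tx_i-z_i\|\le\sigma_i\le r_i.\tag{3}$$

*Proof.* Apply (A) to $a_i=x_i/r_i$. Its right-hand side is $d$ if $m=N$, and at most $dN/u$ otherwise. In both cases it is at most $N\ln N\le Nt$. Hence $\sum_i\sigma_i^2/r_i^2\le N/t$, and at most $u$ indices have $\sigma_i>r_i$.

For $j\in J$, the vector $(z_j-c_j)/r_j$ lies in $[-1,1]^q$. Round its coordinates to adjacent grid values, independently and without bias, to obtain $g_j$. The rounding errors $\xi_j$ are independent and centered, with $\mathbb E\|\xi_j\|^2\le qt^{-4}$. Since $c_j+r_jg_j=z_j+r_j\xi_j$,
$$\tilde L^Tx_i-z_i=\sum_{j\in J}(a_j^TA^{-1}x_i)\,\xi_j .$$
The expected squared norm is at most $qt^{-4}x_i^TA^{-1}x_i=q\sigma_i^2/t^2$. The first inequality in (3) therefore fails with probability at most $q/t^2$, and never fails if $\sigma_i=0$. Some rounding has at most $qN/t^2=O(u)$ failures. □

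**Lemma 2.** *There are at most $N^dt^{O(d)}$ cell structures.*

*Proof.* We describe a structure in three stages.

*The regression data.* Specify the names of the cells, the set $J$, the cell of each $j\in J$, and the vectors $g_j$. The number of choices is at most
$$N^{O(u)}\binom Nm N^m(2t^2+1)^{qm}\le N^dt^{O(d)}.$$

*The lists.* For each $i$, list the cells whose center $c$ and radius $r$ satisfy
$$r\ge\sigma_i,\qquad\|\tilde L^Tx_i-c\|\le r+\sigma_i.$$
By (P), each list has $O(1)$ members. If (3) holds, the list contains the cell assigned to $i$.

With the regression data fixed, regard the centers and radii as $O(u)$ real variables. By (2), $\tilde L^Tx_i$ and $\sigma_i^2$ are rational functions of these variables. They have degree $N^{O(1)}$, and their denominators can be taken positive for positive radii. Put $F=\|\tilde L^Tx_i-c\|^2-r^2-\sigma_i^2$. Membership in a list is equivalent to
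$$r^2\ge\sigma_i^2\quad\text{and}\quad\big(F\le0\ \text{ or }\ F^2\le4r^2\sigma_i^2\big).$$
By (W), there are only $N^{O(u)}$ possible systems of lists.

*The assignment.* Specify the indices violating (3), together with their cells, in $N^{O(u)}$ ways. Every other $i$ is assigned to the first cell of its list that contains $z_i$. This is decided by the signs of $O(N)$ quadratic polynomials in the entries of $L$ and the radii. The number of variables is between $d$ and $O(d)$, so (W) gives $t^{O(d)}$ outcomes.

Multiplying the counts proves the lemma. □

**Lemma 3.** *Each cell structure is compatible with at most $t^{O(d)}$ graphs.*

*Proof.* Call two cells *adjacent* if their distance as sets is at most the smaller radius. Each cell is adjacent to itself. By (P), a cell is adjacent to $O(1)$ cells at least as large. There are thus $O(N/t)$ adjacent pairs, which we specify in $N^{O(u)}$ ways.

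Call $j\ne i$ a *candidate* for $i$ if their cells are adjacent. There are $O(Nt)$ such pairs, so only $O(u)$ indices have more than $t^2$ candidates.

Let $D_i$ be the smallest ball centered at $z_i$ containing its $k$ nearest neighbors. By (S), these balls have overlap at most $\gamma k+1$. By (P), each cell meets $O(1)$ balls $D_i$ at least as large as itself. Consequently, for all but $O(u)$ indices $i$, the ball $D_i$ is smaller than every cell it meets.

For such an $i$, each of its $k$ nearest neighbors $j$ is a candidate. Indeed, the cells of $i$ and $j$ both meet $D_i$, so both radii exceed $\|z_i-z_j\|$.

Specify the exceptional indices of both kinds, and their neighbors, in $N^{O(u)}$ ways. The rest of the graph is determined by at most $Nt^4$ comparisons between candidates. These are quadratic in the $qd$ entries of $L$, so (W) gives $t^{O(d)}$ outcomes. □

Lemmas 2 and 3 together prove Theorem 1. □

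## 2 Proof of Theorem 2

### 2.1 The Upper Bound

Fix integers $T\ge2$ and $k\ge2\kappa$. Draw a pool of $N=Tn$ independent examples and an independent uniform $n$-subset $I\subset\{1,\dots,N\}$. The examples indexed by $I$ form $S$. The others are test examples, and their expected error rate is $\mathbb E\,\mathrm{err}(L_n,S)$.

For any $L$, put $z_i=L^Tx_i$. Let $G(L)$ be the $k$-nearest neighbor graph of the points $z_i+\epsilon2^ie_1$ for all sufficiently small $\epsilon>0$. The numbers $|2^i-2^j|$ are different for different pairs. Hence these configurations are generic, and their ordering of distances is eventually constant and refines the original ordering. Moreover, $G(L)$ is one of the graphs counted by Theorem 1 for the points $(x_i,2^i)\in\mathbb R^{d+1}$.

Call $i$ *isolated* if neither $i$ nor any of its out-neighbors in $G(L)$ belongs to $I$. Let $\iota(L)$ be the fraction of isolated indices in the pool. Write $\psi$ for the binary entropy function in nats.

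**Lemma 4.** *For a fixed pool, a fixed $L$ and $0<\rho<1$,*
$$\Pr_I[\iota(L)\ge\rho]\le e^{N\psi(\kappa/k)}(1-\rho)^n .$$

*Proof.* In the perturbed configuration, apply (B) to the $k$-nearest neighbor balls of the isolated indices. Each ball contains $k+1$ points, so at most $\kappa N/k$ balls are selected. Their centers and out-neighbors include all isolated indices and avoid $I$.

There are at most $e^{N\psi(\kappa/k)}$ possible sets of centers. A fixed set of at least $\rho N$ indices avoids $I$ with probability at most $(1-\rho)^n$. A union bound concludes. □

The next lemma shows that, up to a negligible fraction, only isolated examples are misclassified.

**Lemma 5.** *For any problem sequence with vanishing risk,*
$$\mathbb E\,\mathrm{err}(L_n,S)\le\frac T{T-1}\,\mathbb E\,\iota(L_n)+o(1).$$

*Proof.* Let $\Delta$ be the smallest distance between distinct virtual points. Call an example *good* if $\|L_n^Tx-v\|<\Delta/4$, and *bad* otherwise. Let $\beta$ be the fraction of bad training examples. By Markov's inequality, $\mathbb E\beta\to0$, and the expected fraction of bad test examples also tends to zero.

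The virtual points having no good training example have total empirical mass at most $\beta$. Their expected true mass is therefore at most $\mathbb E\beta+\sqrt{|\mathcal V|/n}=o(1)$.

Consider a good test example whose virtual point has a good training example. Its selected neighbor is at distance less than $\Delta/2$. If that neighbor is good, their virtual points are at distance less than $\Delta$, so they coincide and the prediction is correct. It remains to count the non-isolated test examples that select a bad neighbor.

Let $i$ be a non-isolated test index, and let $r$ be the distance from $z_i$ to the projected training set. The first training index in the perturbed ordering around $i$ is an out-neighbor of $i$, at unperturbed distance $r$.

Suppose $r>0$. Then fewer than $k$ other pool points are at distance less than $r$ from $z_i$. By (S), each bad training example is nearest to at most $\gamma k$ such test examples. They number at most $\gamma k\beta n$ in total.

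Suppose $r=0$. Call a location *dirty* if more than a fraction $\sqrt\beta$ of the training examples there are bad. Dirty locations hold at most $\sqrt\beta\,n$ training examples. In-degrees in $G(L_n)$ are at most $\gamma k$ by (S), so these locations hold at most $\gamma k\sqrt\beta\,n$ non-isolated test examples. At any other location, tie-breaking selects a bad example with probability at most $\sqrt\beta$.

All these contributions have expectation $o(n)$. Add the $N\iota(L_n)$ isolated examples and divide by $N-n$. □

*Remark.* If $L_n$ is independent of the reference set and $\mathbb ER(L_n)\to0$, its empirical risk on that set also vanishes in expectation. Lemma 4 applies conditionally on $L_n$ and the pool. For any $\rho>0$, its bound tends to zero once $k$ is large enough. Lemma 5 then shows that the expected error tends to zero.

We now prove the upper bound, which is trivial if $\alpha=\infty$. Otherwise $d_n=O(n/\ln n)$. By Theorem 1, the logarithm of the number of graphs $G(L)$ on any pool is at most
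$$(d_n+1)\ln N+O\!\left(\frac{n\ln\ln n}{\ln n}\right)=(\alpha+o(1))n.$$
Given $\rho\in(1-e^{-\alpha},1)$ and $T$, choose $k$ such that
$$\alpha+T\psi(\kappa/k)+\ln(1-\rho)<0 .$$
Lemma 4 and a union bound over the graphs give $\Pr[\sup_L\iota(L)\ge\rho]\to0$. By Lemma 5, the limit superior of the expected error is at most $T\rho/(T-1)$. Finally, let $T\to\infty$ and $\rho\downarrow1-e^{-\alpha}$. □

### 2.2 A Matching Learner

Let $\alpha>0$; when $\alpha=0$, a point mass fitted exactly suffices. Fix $\varepsilon\in(e^{-\alpha},1)$ and $c$ with $1/\alpha<c<1/\ln(1/\varepsilon)$. Put $m=\lceil c\ln n\rceil$ and $s=m^2$, and take $n$ large.

A random $\lfloor\varepsilon s\rfloor$-subset of $\{1,\dots,s\}$ contains a given $m$-set with probability at least $(\varepsilon-1/m)^m$. By a union bound, there are sets $A_1,\dots,A_P$ of this size such that every set of at most $m$ elements lies in one of them, where
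$$P=\big\lceil(\varepsilon-1/m)^{-m}(m\ln s+1)\big\rceil=n^{c\ln(1/\varepsilon)+o(1)}.$$
In particular, $sP\ln^2n=o(n)$.

Let $b_0,\dots,b_{d-1}$ be the standard basis of $\mathbb R^d$. For each $p\le P$ and $l\in\{1,\dots,s\}\setminus A_p$, create a *decoy* of class 2 with input $(1+(l+sp)/n)\,b_0$ and probability $\ln^2n/n$. With probability tending to one, every decoy occurs in $S$. Spread the remaining mass, which is $1-o(1)$, uniformly over the class 1 inputs
$$(1+l/n)\,b_0+b_j/n,\qquad1\le j<d,\quad1\le l\le s.$$
We call $j$ the *group* and $l$ the *slot* of such an input.

If group $j$ has at most $m$ training examples, the learner chooses $p_j\ge1$ such that $A_{p_j}$ contains their slots. Otherwise it sets $p_j=0$. A group has a binomial number of examples with mean $(1/\alpha+o(1))\ln n$, so the second case has probability $o(1)$.

The learner returns $L=we_1^T$ with $w=(1,sp_1,\dots,sp_{d-1})^T$. Every input is mapped within $s(P+1)/n=o(1)$ of $e_1$, so the risk vanishes.

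The input in group $j$ and slot $l$ is mapped to $(1+(l+sp_j)/n)e_1$, and this location determines $(p_j,l)$. If $p_j\ge1$ and $l\notin A_{p_j}$, it is the location of a decoy and of no class 1 training example. The expected error is therefore at least $1-\varepsilon-o(1)$. Letting $\varepsilon$ decrease to $e^{-\alpha}$ slowly enough with $n$ completes the proof. □

## 3 Proof of Theorem 3

We again use groups of slots. This time ridge regression records the occupied slots of a group in a single weight. Decoys wait at the locations of the empty slots, and helper examples keep them aligned with these random locations.

### 3.1 The Distribution

Choose $c,\eta>0$ such that $c\theta>1/\alpha$ and $c(H(\theta)+\eta)<1-2\eta$. For large $n$, put
$$s=\lceil c\ln n\rceil,\qquad g=\lfloor n/(q\theta s)\rfloor,\qquad\ell=\lceil\ln^2n\rceil.$$
Let $\mathcal P\subset\{0,1,2,\dots\}^s$ be the set of vectors of probability at least $e^{-s(H(\theta)+\eta)}$ under $\mathrm{Poisson}(\theta)^{\otimes s}$. Then $|\mathcal P|\le n^{1-2\eta}$. By the law of large numbers, $\mathcal P$ has probability tending to one.

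Choose $a_1,\dots,a_s\in(1,2)$ algebraically independent over $\mathbb Q$, and define
$$\varphi(l,\nu)=a_l\sum_{l'=1}^sa_{l'}\nu_{l'},\qquad\Phi=\{\varphi(l,\nu):\nu\in\mathcal P,\ \nu_l=0\}.$$
As a polynomial in $a_1,\dots,a_s$, $\varphi(l,\nu)$ contains a square monomial exactly when $\nu_l\ge1$. Hence, for every count vector $\nu$,
$$\nu_l\ge1\ \Longrightarrow\ \varphi(l,\nu)\notin\Phi.\tag{4}$$

The distribution has one *block* for each class $y$, and the blocks use disjoint coordinates. Block $y$ uses the following standard basis vectors: an anchor $b$, group vectors $b_1,\dots,b_g$, and $\ell$ vectors $f$ for each $\phi\in\Phi$. For a small $\delta>0$ chosen later, it contains these types of example, with labels read cyclically.

| Type | Input | Label | Probability |
|---|---|---|---|
| Ordinary, group $j$, slot $l$ | $b+\delta^2a_lb_j$ | $y$ | $p$ |
| Helper of $f$ | $b+\delta f$ | $y$ | $1/n$ |
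| Decoy of $f$ | $b+\delta^3\phi f$ | $y+1$ | $n^{\eta-1}$ |

Here $p$ makes the total mass one. Helpers and decoys have total mass $O(n^{-\eta}\ln^3n)$, so $np=\theta+O(n^{-\eta}\ln^3n)$. The number of coordinates used is
$$q(1+g+\ell|\Phi|)=(1+o(1))\frac n{c\theta\ln n}\le d_n,$$
and any others are set to zero. Item 1 of the theorem holds for small $\delta$. The law of the sampled types does not depend on $\delta$.

Let $n_y$ and $n_y'$ be the numbers of non-decoys and decoys sampled in block $y$, and put
$$w_y=\frac{n_ye_y+n_y'e_{y+1}}{n_y+n_y'+\lambda n}.$$
We have $\|w_y\|\le1$. Since $\lambda=\lambda_n\to0$, also $w_y\to e_y$ in probability.

**Lemma 6.** *The following event $\mathcal E$ has probability tending to one:*

- *the vectors $w_y$ are distinct;*
- *every decoy type occurs at least $n^\eta/2$ times;*
- *in every block, each $\phi\in\Phi$ has a vector $f$ whose helper occurs exactly once.*

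*Moreover, the vector of slot counts of a given group is within total variation distance $o(1)$ of $\mathrm{Poisson}(\theta)^{\otimes s}$.*

*Proof.* The first property follows from $w_y\to e_y$, and the second from a Chernoff bound and a union bound.

For the rest, recall that the counts of types of total probability $\mu$ are within total variation distance $n\mu^2$ of independent Poisson variables with the same means. This is the binomial–Poisson bound applied to their sum. The third property thus fails with probability at most
$$q|\Phi|\big(\ell^2/n+(1-1/e)^\ell\big)=o(1).$$
For a group, the distance in the statement is at most $n(sp)^2+s|np-\theta|=o(1)$. □

### 3.2 The Learned Metric

**Lemma 7.** *Fix $n$. For all sufficiently small $\delta>0$, the following holds on $\mathcal E$. Let an ordinary test example lie in slot $l$ of a group whose training counts $\nu$ satisfy $\nu\in\mathcal P$ and $\nu_l=0$. Then its $\lfloor n^\eta/2\rfloor$ nearest training examples under RVML are decoys of its block.*

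*Proof.* There are finitely many sequences of sampled types and finitely many test types, so we may fix both and let $\delta\to0$.

Since $\lambda>0$, the solution $L$ of (1) is continuous in $\delta$. At $\delta=0$, it maps all of block $y$ to $w_y$. Hence all residuals remain bounded, and those of the non-decoys of this block converge to $r=e_y-w_y$. The $y$-th coordinate of $r$ is positive, so $r\ne0$.

The normal equations are $\lambda nL=\sum_ix_i(v_i-L^Tx_i)^T$. If group $j$ has counts $\nu^j$ and the helper of $f$ occurs $h_f$ times, they give
$$\lambda nL^Tb_j=\delta^2\Big(\sum_{l'}a_{l'}\nu^j_{l'}\Big)r+o(\delta^2),\qquad\lambda nL^Tf=\delta h_fr+o(\delta).$$
Consider $\omega(x)=\lambda n\delta^{-4}L^T(x-b)$, which induces the same ordering of distances as $L$. Within the block:

- an ordinary input in group $j$ and slot $l'$ has $\omega(x)\to\varphi(l',\nu^j)\,r$;
- a decoy of $f$ has $\omega(x)\to h_f\phi\,r$;
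- a helper present in the sample has $\|\omega(x)\|\to\infty$.

Inputs of other blocks also have $\|\omega(x)\|\to\infty$, because the $w_y$ are distinct.

The test example converges to $\phi r$, where $\phi=\varphi(l,\nu)\in\Phi$. On $\mathcal E$, at least $n^\eta/2$ decoys have the same limit. By (4), no ordinary training example has this limit. The claim follows. □

By Lemma 6, a random test example meets the conditions of Lemma 7 with probability $e^{-\theta}-o(1)$. It is then misclassified.

At $\delta=0$, every loss is at most $2$, the non-decoys of block $y$ have loss $\|w_y-e_y\|^2$, and the decoys have mass $o(1)$. Both expected risks therefore tend to zero. For each $n$, choose $\delta>0$ small enough for Lemma 7 and item 1, and small enough to change these expectations by at most $1/n$. This proves item 3.

In the Euclidean metric, an ordinary input is at distance less than $\delta^2$ from every input of its group. It is at distance more than $\delta^2$ from every input with a different label. Its group contains a training example with probability tending to one. This proves item 2.

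### 3.3 The Choice of $\theta$

The geometric law maximizes entropy on the nonnegative integers for a given mean, so $H(\theta)\le1+\ln(1+\theta)$. An admissible $\theta$ therefore exists for every $\alpha>0$.

Let $Z$ be Poisson with mean $\theta$. We have $Z!\le2^{Z(Z-1)/2}$, with strict inequality at $Z=3$. Thus
$$\frac{H(\theta)}\theta=1-\ln\theta+\frac{\mathbb E\ln Z!}\theta<1-\ln\theta+\frac{\theta\ln2}2 .$$
The right-hand side equals $1$ at $\theta=2$ and tends to infinity as $\theta\to0$. For $1<\alpha<\infty$, choose $\theta\in(0,2)$ at which it equals $\alpha$. This $\theta$ is admissible. Using $\sinh x\le xe^{x^2/6}$ for $x\ge0$,
$$1-e^{-\theta}=2e^{-\theta/2}\sinh(\theta/2)\le\theta e^{-5\theta/12}\le\theta\,2^{-\theta/2}=e^{1-\alpha}.$$

For $\alpha=\infty$, every $\theta>0$ is admissible, and we may always take $\eta=1/4$ with $c$ small. Letting $\theta\to0$ slowly enough with $n$ gives an error tending to one and preserves the other conclusions. □

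## 4 Proof of Theorem 4

We compare the perturbed solution with a matrix that is independent of the sample. Let $C_v=\max_{v\in\mathcal V}\|v\|$, and let $\bar L$ minimize $R(L)+\lambda\|L\|_F^2$.

**Lemma 8.** $\mathbb E\|L_n-\bar L\|_F^2\le C_x^2C_v^2/(\lambda^2n)$.

*Proof.* The empirical normal equations give
$$\Big(\frac1n\sum_ix_ix_i^T+\lambda\,\mathrm{Id}\Big)(L_n-\bar L)=\frac1n\sum_ix_i(v_i-\bar L^Tx_i)^T-\lambda\bar L .$$
By the population normal equations, the right-hand side is an average of independent centered matrices. Its expected squared norm is at most $C_x^2R(\bar L)/n$, and $R(\bar L)\le R(0)\le C_v^2$. The matrix multiplying $L_n-\bar L$ has all its eigenvalues at least $\lambda$. □

Use the pool of Section 2.1 with $T=2$, and write $L'=L_n+\tau_nW_n$. The perturbation increases each expected risk by at most $qC_x^2\tau_n^2$, so $L'$ has vanishing risk.

Let $P$ be the joint law of the pool, $I$ and $L'$. Let $Q$ be the same law with $L'$ replaced by $\bar L+\tau_nW_n$. Given the pool and $I$, the two matrices are Gaussian with the same covariance. By Lemma 8,
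$$\mathrm{KL}(P\|Q)=\frac{\mathbb E\|L_n-\bar L\|_F^2}{2\tau_n^2}\le\frac{C_x^2C_v^2\,n}{2(n\lambda_n\tau_n)^2}=o(n).$$

Fix $\rho\in(0,1)$ and let $E$ be the event that the isolated fraction is at least $\rho$. Under $Q$, the set $I$ is independent of the pool and the matrix. For $k$ large enough, Lemma 4 gives $Q(E)\le e^{-c'n}$ with $c'>0$. The data processing inequality, applied to the indicator of $E$, yields
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{c'n}\to0 .$$
By Lemma 5, $\limsup\mathbb E\,\mathrm{err}(L',S)\le2\rho$. Since $\rho$ is arbitrary, the theorem follows. □
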